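\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Two Checkpoints Determine the Training Log\\ of a Wide Multilayer Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the initial and final weights of a neural network determine the run of
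stochastic gradient descent (SGD) that connects them. Consider a fully-connected network with
at least two hidden layers, width $m$, input dimension $d$, $c$ outputs and any analytic
non-polynomial activation. We prove that from almost every initialization, no two training
logs with at most $m/(2(d+c))-1$ per-example gradients reach the same weights. Thus the two
checkpoints fix the minibatches, their order, the error signals and all intermediate weights.
Step sizes are arbitrary, and the data may be chosen by an adversary who knows the
initialization. The only condition on the data is that no two inputs are orthogonal. For a
bounded number of outputs, the order $m/d$ is sharp: collisions appear at a constant multiple
of it, however many parameters the network has.

We then show that the log can be computed. For the smoothed ReLU known as squareplus, a
polynomial-time algorithm in exact real arithmetic inverts every run of minibatch SGD on a
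polynomially wide network. For the ReLU with one output, the same holds for online SGD as long
as enough neurons remain active. No result requires the weights to stay near their initialization.
\end{abstract}

\tableofcontents

\section{Introduction}

A basic question about a trained neural network is how much of its history is fixed by its
weights. Proofs of learning \cite{jia} certify a model by a log of the minibatches that produced
it, and audits of machine unlearning use such a log to certify that an example was not used.
Thudi et al.\ \cite{thudi} observed that both are threatened by \emph{forging}: a different log
may lead to the same weights. The opposite possibility is also a concern. If only one log leads
to the weights, then the log is not a secret.

The theory of this question is most developed for a single gradient step. We recall that case
first, and then explain what changes when there are many steps.

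\subsection{One step: a brief overview}

One step from known weights $\theta_0$ on a minibatch $\{(x_s,y_s)\}$ has the form
\[
\theta_1-\theta_0=\sum_s \nabla_\theta\ip{r_s}{f(x_s;\theta_0)},
\]
where $f$ is the network and the vector $r_s$ collects the step size and the derivative of the
loss. This is a sparse combination of features from a \emph{known} dictionary. One can give
checkable conditions under which no other minibatch from a given dataset yields the same sum
\cite{baluta}. One can also recover the inputs, by tensor decomposition \cite{wang} or from the
low rank of the gradient \cite{spear,dager}. The same structure persists over many steps when
the features are frozen, as in the neural tangent kernel limit \cite{loo} and in random feature
models \cite{iurada}. In those models, however, the weights retain only one total coefficient
per example.

\subsection{Many steps: the challenge and our contributions}

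When the features move, the second gradient is evaluated at weights that depend on the unknown
first minibatch. There is no fixed dictionary, and later steps might cancel or imitate earlier
ones. Moreover, a forger chooses the competing log after seeing the initialization. It is
therefore not enough to show that a fixed log behaves well under a random initialization. The
statement must hold for all logs at once.

To our knowledge, it has been open whether multi-step logs of a nonlinear network are unique in
this sense. The closest results bound the volume of the set of approximate forgeries
\cite{dixit,multi}, which does not exclude exact ones. We answer the question for
fully-connected networks.

\begin{thm}[Informal and simplified]
Consider a network with $L\ge2$ hidden layers of width $m\ge 2d$, input dimension $d$, a bounded
number of outputs and an analytic non-polynomial activation. For almost every initialization,
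the least $N$ for which two distinct logs, each with at most $N$ per-example gradients, reach
the same weights is $\Theta(m/d)$.
\end{thm}

Our contributions are as follows.
\begin{itemize}
\item \textbf{(Sections \ref{sec:framework} and \ref{sec:diversity})} We show that the forward
and backward signals of a wide network remain linearly independent across all examples and all
steps, simultaneously for all logs. The proof is carried out at finite width and uses no bound
on the movement of the weights.
\item \textbf{(Section \ref{sec:main})} We prove that the two checkpoints determine the log, and
that on compact sets of logs every approximate forgery is close to the true log. A converse
shows that the range of $N$ is optimal up to a factor that depends only on the number of outputs.
\item \textbf{(Section \ref{sec:inversion})} We give a polynomial-time algorithm that recovers
the log one step at a time. It covers arbitrary minibatches for the squareplus activation, and
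online SGD for the ReLU under an activity condition. In particular, it recovers examples that
are first used after the features have moved far from their initial values.
\end{itemize}
Related work and limitations are discussed in Section \ref{sec:discussion}.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $\odot$ for the entrywise product, $|\cdot|$ for the Euclidean
norm, $e_k$ for the $k$-th coordinate vector and $\mathbf 1$ for the all-ones vector. Scalar
functions act entrywise. ``Analytic'' means real analytic, and ``almost every'' refers to
Lebesgue measure. A statement about almost every initialization holds with probability one
under any initialization law with a density.

\section{A Framework for Training Logs}\label{sec:framework}

\subsection{Multilayer network and learning dynamics}

The network has $L\ge2$ hidden layers of widths $m_1,\dots,m_L$. We set $m=\min_{i\in[L]}m_i$,
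$m_0=d\ge2$ and $m_{L+1}=c$. The weights are $\theta=(W^1,\dots,W^{L+1})\in\R^p$, where
$W^i\in\R^{m_i\times m_{i-1}}$. The forward pass on an input $x$ is
\[
z^0=x,\qquad h^i=W^iz^{i-1},\qquad z^i=\sigma(h^i)\quad(i\in[L]),\qquad f(x;\theta)=W^{L+1}z^L.
\]
The backward pass with a \emph{signal} $r\in\R^c$ is
\[
g^{L+1}=r,\qquad b^i=(W^{i+1})^\top g^{i+1},\qquad g^i=\sigma'(h^i)\odot b^i\quad(i=L,\dots,1).
\]
The gradient of $\ip{r}{f(x;\theta)}$ with respect to $W^i$ is $g^i(z^{i-1})^\top$.

\begin{defn}[Log]
Let $\X\subset\R^d$ be the input domain. A \emph{record} is a pair $(x,r)$ with $x\in\X$ and
$r\in\R^c\setminus\{0\}$. A \emph{batch} is a nonempty finite set of records with distinct inputs.
A \emph{log} is a sequence of batches $\Lambda=(B_0,\dots,B_{T-1})$, $T\ge0$. Its \emph{shape} is
the sequence of batch sizes, and its \emph{size} is their sum.
\end{defn}

An input may occur in any number of batches. We number the records $(x_s,r_s)$ in chronological
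order, arbitrarily within a batch. We write $t(s)$ for the step of record $s$, and $s\in B_t$
when $t(s)=t$. Fix known constants $\eta_1,\dots,\eta_{L+1}>0$. From an initialization $\theta_0$,
a log generates weights $\theta_1,\dots,\theta_T$ by
\begin{equation}\label{eq:update}
W^i_{t+1}=W^i_t+\eta_i\sum_{s\in B_t}g^i_s(z^{i-1}_s)^\top,\qquad i\in[L+1],
\end{equation}
where the subscript $s$ refers to the two passes for $(x_s,r_s)$ at $\theta_{t(s)}$. We write
$\Theta(\Lambda)=\theta_T$.

\begin{example}[Minibatch SGD]
SGD with loss $\mathcal L$, step sizes $\epsilon_t>0$ and minibatch sizes $n_t$ is
\eqref{eq:update} with
\[
r_s=-\frac{\epsilon_t}{n_t}\,\nabla_f\mathcal L\big(f(x_s;\theta_t),y_s\big),\qquad t=t(s).
\]
To obtain a log, add the signals of repeated inputs within a minibatch, and drop zero signals
and empty steps. These operations do not change the weights, so no method can detect them. The
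constants $\eta_i$ accommodate the standard, neural tangent and mean field scalings.

For the cross-entropy loss, the signal of an unmerged record is
$(\epsilon_t/n_t)(e_{y_s}-\mathrm{softmax}\,f(x_s;\theta_t))$. Its only positive coordinate is the
label, and its length then gives $\epsilon_t/n_t$. For the squared loss, the signal gives the label
once $\epsilon_t/n_t$ is known, and every signal arises from some label.
\end{example}

\subsection{Assumptions}

\begin{assumption}[Inputs]\label{ass:input}
Every $x\in\X$ has last coordinate $1$, and $\ip{x}{x'}\ne0$ for all $x,x'\in\X$.
\end{assumption}

The last coordinate supplies the bias of the first layer. The assumption holds for
$[0,1]^{d-1}\times\{1\}$, and for the product of the open unit ball with $\{1\}$. It requires no
separation between inputs.

\begin{assumption}[Activation]\label{ass:act}
The function $\sigma$ is analytic on $\R$ and is not a polynomial.
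\end{assumption}

Examples are $\tanh$, the sigmoid, softplus, GELU and SiLU.

\section{Diversity along the Run}\label{sec:diversity}

Throughout this section, logs have size at most $N$, and $Q\ge(N+1)(d+c)$ is an integer. We call
a finite family of vectors \emph{robust} if every nontrivial linear combination of them has more
than $Q$ nonzero coordinates. Equivalently, the family remains linearly independent after any
$Q$ coordinates are deleted.

\subsection{Queries and profiles}

We view the run as a sequential computation. Records are processed one at a time, first forward
and then backward, and the weights are updated at the end of each batch. For $2\le i\le L$, the
matrix $W^i$ receives the \emph{forward queries} $z^{i-1}_s$, with \emph{answers} $h^i_s$, and the
\emph{backward queries} $g^i_s$, with answers $b^{i-1}_s$. By \eqref{eq:update},
\begin{equation}\label{eq:answer}
h^i_s=W^i_0z^{i-1}_s+(\cdots),\qquad b^{i-1}_s=(W^i_0)^\top g^i_s+(\cdots),
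\end{equation}
where the omitted terms are functions of vectors computed earlier. The matrix $W_0^i$ enters the
passes in no other way.

After the last record we allow one \emph{probe} $(s,r)$. It repeats the backward pass of record
$s$ at $\theta_{t(s)}$ with the signal $r$ in place of $r_s$, and makes no update. Its vectors
$g^i_*$ and $b^{i-1}_*$ satisfy \eqref{eq:answer} and count as further queries and answers.

\begin{defn}
Stop the computation at any point. It is \emph{diverse} if, for each $2\le i\le L$, the forward
queries to $W^i$ answered so far are robust, and so are the backward ones. The \emph{profile}
$y_j$ of neuron $j$ in layer $i$ lists the $j$-th coordinates of the answers obtained so far in
layer $i$. These are preceded by row $j$ of $W^1_0$ if $i=1$, and by column $j$ of $W^{L+1}_0$
if $i=L$.
\end{defn}

For a fixed shape, a log is described by at most $N(d-1+c)$ real entries. The formulas above make
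sense for all values of these entries. Under Assumption \ref{ass:act}, every computed quantity is
jointly analytic in $\theta_0$ and in the entries of the log and the probe. The next two lemmas
use only this analyticity and \eqref{eq:answer}.

\begin{lem}\label{lem:submersion}
Fix the log and the probe, if there is one, and suppose that the stopped computation is diverse
at $\theta_0$. For any set $J$ of $Q$ neurons in one layer, the derivative of
$\theta_0\mapsto(y_j)_{j\in J}$ at $\theta_0$ is surjective.
\end{lem}

\begin{proof}
Let $i$ be the layer, let $j\in J$, and consider an answer $h^i_s$. Choose $\psi$ orthogonal to all
earlier forward queries to $W^i$, with $\ip{\psi}{z^{i-1}_s}=1$. The earlier backward queries to
$W^i$ are linearly independent on the complement of $J$. Hence there is $v\in\R^{m_i}$ that is
orthogonal to all of them and agrees with $e_j$ on $J$.

Replace $W^i_0$ by $W^i_0+\varepsilon v\psi^\top$. By \eqref{eq:answer} and induction along the
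computation, no vector computed before $h^i_s$ changes, and $h^i_s$ changes by $\varepsilon v$. For
an answer $b^i_s$ or $b^i_*$, exchange the roles of forward and backward queries and add
$\varepsilon\psi v^\top$ to $W_0^{i+1}$. None of these perturbations changes $W^1_0$ or $W^{L+1}_0$,
whose entries can be varied directly.

Order the coordinates of the profiles chronologically, with the initial weights first. In the
directions just constructed, the derivative is block triangular with identity blocks on the diagonal.
\end{proof}

It follows that a relation with few parameters cannot hold by accident on many neurons.

\begin{lem}\label{lem:transfer}
Fix a shape, the probed record if there is one, a stopping point, and a set $J$ of $Q$ neurons in
one layer. Let $\omega\in\R^K$, with $K<Q$, be a parameter vector that includes the entries of the log
and the probe. Let $F_j(y;\omega)$, $j\in J$, be analytic in $(y,\omega)$. Then for almost every
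$\theta_0$, the following holds for every $\omega$. If the stopped computation is diverse and
$F_j(y_j;\omega)=0$ for all $j\in J$, then $F_j(\cdot\,;\omega)\equiv0$ for some $j\in J$.
\end{lem}

\begin{proof}
Suppose that the implication fails at $(\theta_0,\omega)$. Each $F_j(\cdot\,;\omega)$ vanishes at $y_j$
to a finite positive order. So there is a multi-index $\nu_j$ such that $\partial_y^{\nu_j}F_j$
vanishes at $(y_j;\omega)$ and its gradient in $y$ does not. By Lemma \ref{lem:submersion}, the point
$(\theta_0,\omega)$ is then a regular zero of the analytic map
\[
\R^p\times\R^K\to\R^J,\qquad
(\theta_0,\omega)\mapsto\big((\partial_y^{\nu_j}F_j)(y_j(\theta_0,\omega);\omega)\big)_{j\in J}.
\]
The regular zeros of this map form a manifold of dimension $p+K-Q<p$, whose projection to $\R^p$
is a null set. There are countably many choices of $(\nu_j)_{j\in J}$.
\end{proof}

We apply Lemma \ref{lem:transfer} to finitely many shapes, indices, sets $J$ and families of
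functions, and we discard the union of the resulting null sets without further mention. Until
Section \ref{sec:inversion}, $\omega$ consists of the log, at most $N$ coefficients, and at most
$\max(d-1,c)$ further numbers. Thus $K\le N(d+c)+\max(d-1,c)<Q$.

\subsection{The first and last hidden layers}

A neuron of the first layer has a profile $(w,(b_s)_s)$. Introduce a variable $\gamma_s$ for each
$b_s$, and define the following linear functions of $(w,\gamma)$:
\begin{equation}\label{eq:first}
w_t=w+\eta_1\sum_{t(s)<t}\gamma_sx_s,\qquad H_s=\ip{w_{t(s)}}{x_s}.
\end{equation}
After the recursive substitution $\gamma_s=\sigma'(H_s)b_s$, they give the neuron's row of $W^1_t$ and
its pre-activation on record $s$.

\begin{lem}\label{lem:first}
Under Assumptions \ref{ass:input} and \ref{ass:act}, the following hold for every log.
\begin{enumerate}[label=(\alph*)]
\item The linear forms $H_s$ are nonzero and pairwise non-proportional.
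\item If $t(s)>t$, then $H_s\ne\ip{w_t}{x}$ for every $x\in\R^d$.
\item An analytic function of $(w,\gamma)$ that vanishes identically after the substitution is
itself identically zero.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The last coordinate of $w$ has coefficient $1$ in each $H_s$. So if $H_s$ and $H_{s'}$ are
proportional, with $s'<s$, then they are equal and $x_s=x_{s'}$. This forces $t(s')<t(s)$. But then
$\gamma_{s'}$ has coefficient $\eta_1|x_s|^2$ in $H_s$ and coefficient $0$ in $H_{s'}$.

(b) For $s'\in B_t$, the variable $\gamma_{s'}$ has coefficient $\eta_1\ip{x_{s'}}{x_s}\ne0$ in $H_s$,
and it does not occur in $w_t$.

(c) The set on which all $\sigma'(H_s)$ are nonzero is open and nonempty. Each of its points is
reached by the substitution, with $b_s=\gamma_s/\sigma'(H_s)$.
\end{proof}

A neuron of layer $L$ has a profile $(a,(h_s)_s)$. Its column of $W^{L+1}_t$ is
\begin{equation}\label{eq:last}
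a_t=a+\eta_{L+1}\sum_{t(s)<t}\sigma(h_s)r_s,
\end{equation}
and its coordinate of $g^L_s$ is $\sigma'(h_s)\ip{a_{t(s)}}{r_s}$.

\subsection{Training preserves diversity}

\begin{prop}\label{prop:diverse}
Let Assumptions \ref{ass:input} and \ref{ass:act} hold, and let $m\ge2Q$. For almost every
$\theta_0$, the computation of every log of size at most $N$ is diverse. It remains diverse after
any probe $(s,r)$ with $r\notin\R r_s$.
\end{prop}

\begin{proof}
Suppose not. Consider the first query whose addition makes its family non-robust, and stop just
before it is answered. The stopped computation is diverse. Some linear combination of the family,
with coefficient $1$ on the new query, has at most $Q$ nonzero coordinates. It therefore vanishes on
a set $J$ of $Q$ neurons. Its $j$-th coordinate is $F(y_j;\omega)$, where $F$ is analytic and $\omega$
consists of the log, the probe and the coefficients. By Lemma \ref{lem:transfer},
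$F(\cdot\,;\omega)\equiv0$. We show that this is impossible in each of four cases.

\paragraph{Case 1: the new query is $z^1_s$.}
Here $F$ is a nontrivial combination of the functions $\sigma(H_{s'})$, $s'\le s$. It is nonzero by
Lemma \ref{lem:first}(a),(c) and the linear independence of ridge functions (Lemma \ref{lem:ridge}).

\paragraph{Case 2: the new query is $z^i_s$ with $i\ge2$.}
The profile coordinate $h_s$ occurs in $F$ only through the term $\sigma(h_s)$, which is not constant.

\paragraph{Case 3: the new query is $g^i_s$ or $g^i_*$ with $i<L$.}
The profile coordinate $b_s$, respectively $b_*$, occurs in only one term of $F$. There it is
multiplied by $\sigma'(h_s)\not\equiv0$.

\paragraph{Case 4: the new query is $g^L_s$ or $g^L_*$.}
Here $F=\sum_{k}\sigma'(h_k)\ip{a_{t(k)}}{u_k}$ for vectors $u_k\in\R^c$ that are not all zero. In the
case of a probe, this uses $r\notin\R r_s$. Take the largest $k$ with $u_k\ne0$. By \eqref{eq:last},
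$h_k$ does not occur in $a_{t(k')}$ for $k'\le k$. Hence
$\nabla_a\partial_{h_k}F=\sigma''(h_k)u_k\not\equiv0$.
\end{proof}

\section{Main Result: Uniqueness of the Training Log}\label{sec:main}

\subsection{Main theorem}

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:input} and \ref{ass:act} hold, and suppose that
\[
m\ge2(N+1)(d+c).
\]
Then the following hold for almost every $\theta_0$.
\begin{enumerate}[label=(\alph*)]
\item (Exact forgeries.) If $\Lambda$ and $\Lambda'$ are logs of size at most $N$ and
$\Theta(\Lambda)=\Theta(\Lambda')$, then $\Lambda=\Lambda'$.
\item (Approximate forgeries.) Fix $\delta>0$ and a compact set $\X_0\subset\X$. Let $\mathcal K$ be
the set of logs of size at most $N$ whose inputs lie in $\X_0$ and are at least $\delta$ apart within
each batch, and whose signals satisfy $\delta\le|r_s|\le1/\delta$. There are $\varepsilon_0,C>0$,
depending on $\theta_0$ and $\mathcal K$, with the following property. If
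$\Lambda,\Lambda'\in\mathcal K$ and $|\Theta(\Lambda)-\Theta(\Lambda')|=\varepsilon\le\varepsilon_0$,
then the two logs have the same shape, and after renumbering within batches their records differ
by at most $C\varepsilon$.
\end{enumerate}
\end{thm}

The null set does not depend on the logs, so both may be chosen with knowledge of $\theta_0$. They
need not have the same number of steps. The width requirement does not depend on the depth, the
activation or the step sizes. The following consequence of part (a) is immediate.

\begin{cor}[No exact unlearning by further training]
In the setting of Theorem \ref{thm:main}, let a log use the input $x$, and extend it by arbitrary
further batches to a total size of at most $N$. The resulting weights differ from those of every log
of size at most $N$ that avoids $x$.
\end{cor}

The extension may include gradient ascent on $x$ and fine-tuning on other data, since signals of
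either sign are allowed.

\paragraph{A converse.}
Counting dimensions shows that collisions must occur once $N(d-1+c)>p$, where $p$ is at least
$(L-1)m^2$. In fact they occur much earlier.

\begin{prop}\label{prop:converse}
Let Assumptions \ref{ass:input} and \ref{ass:act} hold. Suppose that $m\ge2d$ and that $\X$ has
nonempty interior in the hyperplane $\{x_d=1\}$. For almost every $\theta_0$, there are two distinct
logs of size at most $(2c+1)(m_L/d+1)$ with the same final weights.
\end{prop}

For equal widths, the least $N$ at which uniqueness fails therefore satisfies
\[
\frac{m}{2(d+c)}-1\;<\;N\;\le\;(2c+1)\Big(\frac md+1\Big).
\]

\paragraph{High-level idea of the proof.}
Suppose that the first $t$ batches, and hence $\theta_t$, are known. Consider
\begin{equation}\label{eq:delta}
\Delta_t=\eta_2^{-1}\big(W^2_T-W^2_t\big)=\sum_{t(s)\ge t}g^2_s(z^1_s)^\top.
\end{equation}
By diversity, nothing cancels in this sum. Its rank is the number of remaining records, and its row
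and column spaces are
\begin{equation}\label{eq:spaces}
\mathcal R_t=\spn\{z^1_s:t(s)\ge t\},\qquad\mathcal C_t=\spn\{g^2_s:t(s)\ge t\}.
\end{equation}
In a feature vector from step $t$, each coordinate depends only on the corresponding row of $W^1_t$.
In a later feature vector, it also depends on the backward signals that the neuron has received in
the meantime, and these are free variables. This difference singles out the batch $B_t$. We then
compute $\theta_{t+1}$ and repeat.

\subsection{Proof of Theorem \ref{thm:main}}

We take $Q=(N+1)(d+c)$. Let $\Gamma_s:\R^c\to\R^{m_2}$ be the linear map that sends $r$ to the vector
$g^2_*$ of the probe $(s,r)$. It is determined by $x_s$ and $\theta_{t(s)}$, and $\Gamma_sr_s=g^2_s$.

\begin{lem}\label{lem:tests}
For almost every $\theta_0$, the following hold for every log of size at most $N$.
\begin{enumerate}[label=(\alph*)]
\item For $t<T$ and $x\in\X$, we have $\sigma(W^1_tx)\in\mathcal R_t$ if and only if $x$ is an input
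of $B_t$.
\item We have $\Gamma_sr\in\spn\{g^2_{s'}\}_{s'}$ if and only if $r\in\R r_s$.
\item If $\xi\in\R^d$ has last coordinate $0$ and
$\sigma'(h^1_s)\odot W^1_{t(s)}\xi\in\spn\{z^1_{s'}\}_{s'}$, then $\xi=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (b) is contained in Proposition \ref{prop:diverse}. The same proposition lets us apply Lemma
\ref{lem:transfer} to the first layer at the end of the computation.

For (a), the ``if'' direction is \eqref{eq:spaces}. Conversely, suppose that
$\sigma(W^1_tx)=\sum_{t(s)\ge t}\alpha_sz^1_s$. By Lemmas \ref{lem:transfer} and \ref{lem:first}(c),
\[
\sigma(\ip{w_t}{x})=\sum_{t(s)\ge t}\alpha_s\sigma(H_s)\qquad\text{for all }(w,\gamma).
\]
By Lemmas \ref{lem:first}(a) and \ref{lem:ridge}, the form $\ip{w_t}{x}$ is proportional to some $H_s$
with $t(s)\ge t$. Lemma \ref{lem:first}(b) gives $t(s)=t$, and comparing the coefficients of $w$ gives
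$x=x_s$.

For (c), we obtain in the same way an identity
$\sigma'(H_s)\ip{w_{t(s)}}{\xi}=\sum_{s'}\alpha_{s'}\sigma(H_{s'})$. If $\xi\ne0$, then the form
$\ip{w_{t(s)}}{\xi}$ is nonzero. It is not proportional to $H_s$, because it does not involve the last
coordinate of $w$. This contradicts Lemma \ref{lem:ridge}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We proceed in four steps.

\paragraph{Step 1: The signals.}
Let $s\in B_t$. We show that $r_s$ is computed from $\theta_t$, $\Delta_t$ and $x_s$ by solving linear
systems. By Lemma \ref{lem:tests}(b), $\{r:\Gamma_sr\in\mathcal C_t\}=\R r_s$. Pick a nonzero element
$\hat r=\kappa r_s$ of this line, and any $u$ with $\Delta_tu=\Gamma_s\hat r=\kappa g^2_s$. By
\eqref{eq:delta} and the independence of the vectors $g^2_{s'}$, we have $\ip{z^1_s}{u}=\kappa$. Hence
\begin{equation}\label{eq:signal}
r_s=\hat r/\ip{z^1_s}{u}.
\end{equation}

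\paragraph{Step 2: Uniqueness.}
Let $\Theta(\Lambda)=\Theta(\Lambda')$, and suppose that the two logs share their first $t$ batches.
They then share $\theta_t$ and $\Delta_t$. If $\Delta_t=0$, both logs have ended. Otherwise both have a
further batch. These two batches have the same inputs by Lemma \ref{lem:tests}(a), and the same signals
by Step 1. Induction on $t$ proves part (a).

\paragraph{Step 3: The derivative of $\Theta$ is injective.}
Fix a log and a direction $(\dot x_s,\dot r_s)_s$, where each $\dot x_s$ has last coordinate $0$. Dots
denote derivatives in this direction. Suppose that $\dot\theta_T=0$. Let $Z$ and $G$ be the matrices with
columns $z^1_s$ and $g^2_s$. Both have full column rank, and \eqref{eq:delta} gives
$\dot GZ^\top+G\dot Z^\top=0$. With $A=(G^\top G)^{-1}G^\top\dot G$, it follows that
\[
\dot Z=-ZA^\top,\qquad\dot G=GA.
\]
Suppose that the direction vanishes on the first $t$ batches, so that $\dot\theta_t=0$, and let
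$s\in B_t$. The vector $\dot z^1_s=\sigma'(h^1_s)\odot W^1_t\dot x_s$ lies in the range of $Z$, so
$\dot x_s=0$ by Lemma \ref{lem:tests}(c). Then $\dot z^1_s=0$, and hence $A_{ss}=0$. Next,
$\dot g^2_s=\Gamma_s\dot r_s$ lies in the range of $G$, so $\dot r_s=\kappa r_s$ by Lemma
\ref{lem:tests}(b). Then $\dot g^2_s=\kappa g^2_s$, and hence $\kappa=A_{ss}=0$. By induction on $t$, the
direction is zero.

\paragraph{Step 4: Stability.}
If part (b) fails, there are $\Lambda_k,\Lambda_k'\in\mathcal K$ that violate it with
$\varepsilon_0=1/k$ and $C=k$. Along a subsequence, each of the two sequences has a constant shape and
converges to a log in $\mathcal K$. The limits have the same final weights, so they coincide by part (a).
Thus the shapes agree, and after renumbering both sequences converge to the same point. By Step 3 and
continuity of the derivative, $\Theta$ is bi-Lipschitz near that point. This is a contradiction for
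large $k$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:converse}}

\begin{proof}
We use one batch to set the output weights to zero. The next step then changes only the output
weights, where a collision is easy to find. Let $n=\lfloor m_L/d\rfloor+1$, so that $nd>m_L$. Fix
distinct interior points $x_1,\dots,x_n$ of $\X$.

\paragraph{Step 1: The features and their derivatives span $\R^{m_L}$.}
At the weights $\theta_0$, consider the $nd$ vectors
\begin{equation}\label{eq:jets}
z^i(x_k),\ \partial_1z^i(x_k),\ \dots,\ \partial_{d-1}z^i(x_k),\qquad k\in[n],
\end{equation}
where the derivatives are taken in the input. Call layer $i$ \emph{spread} if the $z^i(x_k)$ are
pairwise non-proportional and, for each $k$, the $d$ vectors in \eqref{eq:jets} are independent. Layer
$0$ is spread.

Suppose that layer $i-1$ is spread. The $j$-th coordinates of the vectors \eqref{eq:jets} are the values,
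at row $j$ of $W^i_0$, of the functions
\[
w\mapsto\sigma\big(\ip{w}{z^{i-1}(x_k)}\big),\qquad
w\mapsto\sigma'\big(\ip{w}{z^{i-1}(x_k)}\big)\ip{w}{\partial_lz^{i-1}(x_k)}.
\]
These $nd$ analytic functions are linearly independent by Lemma \ref{lem:ridge}. For any $q$ independent
analytic functions, the determinant of their values at $q$ points is a nonzero analytic function of the
points. So for almost every $W^i_0$, any $\min(m_i,nd)$ of the vectors \eqref{eq:jets} are independent.
Since $m_i\ge2d$, layer $i$ is spread. By induction and Fubini's theorem, for almost every $\theta_0$ the
vectors \eqref{eq:jets} with $i=L$ span $\R^{m_L}$.

\paragraph{Step 2: The first batch.}
By Step 1, the map $(\alpha_k,x'_k)_{k\in[n]}\mapsto\sum_k\alpha_kz^L(x'_k)$ is a submersion at
$\alpha_k=1$, $x'_k=x_k$. Its image thus contains a ball around some $u$, and it is closed under
multiplication by scalars. Writing $v=\kappa(u+v/\kappa)-\kappa u$ with $\kappa$ large, we see that every
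$v\in\R^{m_L}$ is a combination of $2n$ vectors $z^L(x)$, $x\in\X$.

We may assume $W^{L+1}_0\ne0$. Represent each of the $c$ rows of $-W^{L+1}_0/\eta_{L+1}$ in this way,
merge repeated inputs and drop zero signals. This gives a batch $B_0$ with at most $2cn$ records after
which $W^{L+1}_1=0$.

\paragraph{Step 3: The second batch.}
At $\theta_1$ we have $g^i=0$ for all $i\le L$ and all records. So a batch
$\{(x'_k,\alpha_ke_1)\}_{k\in[n]}$ changes only the first row of $W^{L+1}$. On a small neighborhood of
$\alpha_k=1$, $x'_k=x_k$, distinct parameters give distinct batches. The change of the weights is a
continuous map from this open subset of $\R^{nd}$ to $\R^{m_L}$. By invariance of domain, it is not
injective. We obtain two distinct logs $(B_0,B_1)$ and $(B_0,B_1')$, of size at most $(2c+1)n$, with the
same final weights.
\end{proof}

\section{Inversion of SGD in Polynomial Time}\label{sec:inversion}

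The proof of Theorem \ref{thm:main} has one non-constructive step, the search for the inputs $x$ with
$\sigma(W^1_tx)\in\mathcal R_t$. We now reduce it to linear algebra for the activations
\[
\sigma_\beta(h)=\tfrac12\big(h+\sqrt{h^2+4\beta}\big),\qquad\beta\ge0.
\]
For $\beta>0$ this is squareplus \cite{squareplus}, which satisfies Assumption \ref{ass:act}. For
$\beta=0$ it is the ReLU. We work in exact real arithmetic, and we count a square root or the
diagonalization of a matrix with distinct real eigenvalues as one operation. The algorithm is given
$\theta_0$, $\theta_T$, $\beta$ and the constants $\eta_i$. It is not given $T$, the batch sizes, the
step sizes or the loss.

The key is the identity $\sigma_\beta(h)h=\sigma_\beta(h)^2-\beta$. Let $\mathcal P_t\subset\R^{m_1}$ be
the span of $\mathbf 1$ and of the products $u\odot v$ with $u,v\in\mathcal R_t$. Define
\[
\mathcal S_t=\big\{A\in\R^{m_1\times d}:\ \text{the columns of $A$ lie in }\mathcal R_t,\quad
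\diag\big(A(W^1_t)^\top\big)\in\mathcal P_t\big\}.
\]
This is a linear space, and a basis is computed from $\Delta_t$ and $W^1_t$ by Gaussian elimination. By
the identity,
\begin{equation}\label{eq:planted}
z^1_sx_s^\top\in\mathcal S_t\qquad\text{for all }s\in B_t.
\end{equation}
Conversely, any $A\in\mathcal S_t$ has the form $\sum_sz^1_sM_s^\top$ with $M_s\in\R^d$, and there are a
symmetric matrix $E$ and a number $\alpha_0$ such that
\begin{equation}\label{eq:quadric}
\sum_s\zeta_s\ip{w_t}{M_s}-\sum_{s,s'}E_{ss'}\zeta_s\zeta_{s'}-\alpha_0=0
\end{equation}
at every neuron of the first layer. Here the sums run over the records with $t(s)\ge t$, $\zeta_s$ is the
neuron's coordinate of $z^1_s$, and $w_t$ is its row of $W^1_t$. The log and $(M,E,\alpha_0)$ together have
at most
\[
N(d-1+c)+Nd+N(N+1)/2+1\le N(N+2d+c)
\]
entries. Accordingly, in this section we take
\[
Q=(N+1)(N+2d+c).
\]

\subsection{Squareplus with arbitrary minibatches}

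\begin{thm}\label{thm:squareplus}
Let $\sigma=\sigma_\beta$ with $\beta>0$, let Assumption \ref{ass:input} hold, and let $m\ge2Q$. There is a
deterministic algorithm with the following property. For almost every $\theta_0$ and every log $\Lambda$ of
size at most $N$, it computes $\Lambda$ and all intermediate weights from $\theta_0$ and $\Theta(\Lambda)$,
in a number of operations polynomial in $p$.
\end{thm}

\begin{proof}
It suffices to find the inputs of $B_t$ from $\theta_t$ and $\Delta_t\ne0$. The signals then follow from
\eqref{eq:signal} and the next weights from \eqref{eq:update}. The algorithm stops when $\Delta_t=0$, after
at most $N\le p$ rounds.

\paragraph{Step 1: The matrices \eqref{eq:planted} span $\mathcal S_t$.}
Let $A\in\mathcal S_t$. By Proposition \ref{prop:diverse} and Lemmas \ref{lem:transfer} and
\ref{lem:first}(c), equation \eqref{eq:quadric} holds identically in $(w,\gamma)$, with
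\[
\zeta_s=\tfrac12(H_s+\rho_s),\qquad\rho_s=\sqrt{H_s^2+4\beta}.
\]
The polynomials $H_s^2+4\beta$ are irreducible over $\R$, and they are pairwise non-proportional by Lemma
\ref{lem:first}(a). So no product of a nonempty subset of them is a square in the field $\R(w,\gamma)$ of
rational functions. By Kummer theory, the products $\prod_{s\in I}\rho_s$, over all sets $I$ of records, are
linearly independent over this field.

The coefficient of $\rho_s\rho_{s'}$ in \eqref{eq:quadric} now gives $E_{ss'}=0$ for $s\ne s'$. The
coefficient of $\rho_s$ then gives
\[
\ip{w_t}{M_s}=E_{ss}H_s.
\]
If $t(s)=t$, this says that $M_s=E_{ss}x_s$. If $t(s)>t$, then $E_{ss}=0$ by Lemma \ref{lem:first}(b), and
so $M_s=0$.

\paragraph{Step 2: Extracting the inputs.}
The vectors $z^1_s$ are independent and $\ip{x_s}{e_d}=1$. So for $v\in\R^d$ and $A\in\mathcal S_t$, there is
a unique $A'\in\mathcal S_t$ with $A'e_d=Av$. The linear map $A\mapsto A'$ has the eigenbasis
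$(z^1_sx_s^\top)_{s\in B_t}$, with eigenvalues $\ip{x_s}{v}$.

Take $v=(1,k,\dots,k^{d-1})$. Two given eigenvalues coincide for at most $d-1$ values of $k$. So some integer
$0\le k\le dN^2$ makes all of them distinct, which is checked with the discriminant of the characteristic
polynomial. For this $k$, every eigenvector is a multiple of some $z^1_sx_s^\top$. Any of its nonzero rows,
scaled to have last coordinate $1$, is $x_s$.
\end{proof}

\subsection{ReLU with online SGD}

For the ReLU we set $\sigma'(0)=0$, and we call a neuron \emph{active} on a record if its pre-activation is
positive. Here uniqueness among all logs is false. If $x$ is an interior point of $\X$ and none of its
pre-activations vanishes, then near $x$ the forward vectors are linear in the input and the backward vectors
are constant. So the record $(x,r)$ and the pair of records $(x\pm\xi,r/2)$ give the same update for small
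$\xi$. We therefore consider batches of size one, and we index records by their step.

\begin{defn}
A log with batches of size one is \emph{live} at $\theta_0$ if at every step each hidden layer has at least
$2Q$ active neurons, and any two steps have at least $2Q$ active first-layer neurons in common.
\end{defn}

\begin{thm}\label{thm:relu}
Let $\sigma$ be the ReLU, let $c=1$, and let Assumption \ref{ass:input} hold. There is a deterministic
algorithm with the following property. For almost every $\theta_0$ and every live log $\Lambda$ of size at most
$N$, it computes $\Lambda$ from $\theta_0$ and $\Theta(\Lambda)$, using a number of arithmetic operations and
comparisons polynomial in $p$.
\end{thm}

\begin{rem}
Liveness allows a constant fraction of the activation pattern to change. Let each $W^i_0$ have i.i.d.\ centered
Gaussian entries, independently across layers, and let the inputs be fixed in advance with positive inner
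products. At $\theta_0$, a first-layer neuron is active on two given inputs with probability at least $1/4$. Any
neuron is active on a given input with probability $1/2$, provided the preceding layer is nonzero. By Hoeffding's
inequality, the corresponding fractions of neurons are at least $0.24$ and $0.49$, except with probability
$(N^2+NL)e^{-m/5000}$. If $m\ge50Q$, the log is then live whenever, for each record and each layer, training has
changed the activity of at most a tenth of the neurons.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
For a fixed array of gates $D^i_s\in\{0,1\}^{m_i}$, consider the computation with $z^i_s=D^i_s\odot h^i_s$ and
$g^i_s=D^i_s\odot b^i_s$. It is polynomial in $\theta_0$ and the log, and it satisfies \eqref{eq:answer}. So Lemmas
\ref{lem:submersion} and \ref{lem:transfer} apply to it. We discard the null sets of all the finitely many arrays.
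Each actual run agrees with the computation for its own array.

For a given neuron we write $D_s$ for its gates. In the first layer, \eqref{eq:first} holds with $\gamma_s=D_sb_s$,
and $\zeta_s=D_sH_s$. In the last layer, \eqref{eq:last} holds with $D_sh_s$ in place of $\sigma(h_s)$.

\paragraph{Step 1: The computation is diverse.}
We follow the proof of Proposition \ref{prop:diverse}. Suppose that the first offending query belongs to record $s$.
By liveness, we may choose $J$ among the neurons that are active on $s$. It remains to show that the function $F_j$
of each such neuron is nonzero. In Cases 2 and 3, it contains the new profile coordinate with coefficient $1$.

In Case 1, $F_j=\sum_{k\le s}\alpha_kD_kH_k$ with $\alpha_sD_s=1$. Suppose that $F_j\equiv0$. The coefficient of $w$
gives $\sum_k\alpha_kD_kx_k=0$. So the least $l$ with $\alpha_lD_l\ne0$ is smaller than $s$, and the coefficient of
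$b_l$ is
\[
\eta_1\Big\langle x_l,\sum_{k>l}\alpha_kD_kx_k\Big\rangle=-\eta_1\alpha_l|x_l|^2\ne0,
\]
a contradiction. Case 4 is the same, with $(a,h_k,r_k,\eta_{L+1})$ in place of $(w,b_k,x_k,\eta_1)$. Hence the
computation is diverse, and \eqref{eq:spaces} holds.

\paragraph{Step 2: The rows of every $A\in\mathcal S_t$ are multiples of $x_t$.}
Write $A=\sum_{s\ge t}z^1_sM_s^\top$ and fix $s\ge t$. Apply Lemma \ref{lem:transfer} to $Q$ first-layer neurons that
are active on both $t$ and $s$. For one of them, \eqref{eq:quadric} holds identically in the profile.

Set $b_k=0$ for $k<t$, so that $w_t=w$ is arbitrary and $\zeta_t=\ip{w}{x_t}$. Let $t=k_0<k_1<\cdots$ be the steps from
$t$ onwards at which this neuron is active. The variable $b_{k_l}$ does not affect $\zeta_{k_0},\dots,\zeta_{k_l}$, and
it enters $\zeta_{k_{l+1}}$ with coefficient $\eta_1\ip{x_{k_l}}{x_{k_{l+1}}}\ne0$. So we can give
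$\zeta_{k_1},\zeta_{k_2},\dots$ arbitrary values, and \eqref{eq:quadric} is a polynomial identity in these variables
and $w$.

If $s=t$, the terms quadratic in $w$ give $M_t=E_{tt}x_t$. If $s>t$, the terms bilinear in $\zeta_s$ and $w$ give
$M_s=2E_{ts}x_t$. This proves the claim.

\paragraph{Step 3: The algorithm.}
If $\Delta_t\ne0$, then $\mathcal S_t\ne\{0\}$ by \eqref{eq:planted}. Take a nonzero row of any nonzero element of
$\mathcal S_t$, and scale it to have last coordinate $1$. By Step 2 this is $x_t$. Since $c=1$, formula
\eqref{eq:signal} with $\hat r=1$ gives $r_t$. Compute $\theta_{t+1}$ and repeat until $\Delta_t=0$.
\end{proof}

\section{Further discussions}\label{sec:discussion}

\subsection{Forging}

Forging was introduced in \cite{thudi}. Baluta et al.\ \cite{baluta} give checkable conditions under which one step
cannot be reproduced exactly by another minibatch from a given dataset. Suliman et al.\ \cite{suliman} examine the
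errors of practical forging attacks and the existence of distinct minibatches with equal gradients. Dixit, Hui and
Saab \cite{dixit} bound the measure of the set of approximate forgeries, and \cite{multi} extends such volume
estimates to several steps. For wide networks, Theorem \ref{thm:main} excludes exact forgeries altogether, over a
continuous input domain and against logs of any shape within the size bound. Proposition \ref{prop:converse} shows
where this guarantee ends.

\subsection{Reconstruction of training data}

Haim et al.\ \cite{haim} reconstruct training examples from trained weights in experiments. Guarantees are known in
the infinite-width kernel limit \cite{loo} and for random features \cite{iurada}. See \cite{tansley,shen,decay} for
recent work on finite widths, identifiability and the role of weight decay. A single gradient can be inverted by the
methods of \cite{wang,spear,dager}, and several local steps have been attacked by simulating them \cite{fedavg}. The
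aim in these works is to recover the examples. Theorems \ref{thm:squareplus} and \ref{thm:relu} provably recover the
run itself, including the step at which each example was used and the weights at that step.

\subsection{Techniques}

Treating the incoming and outgoing sides of a neuron as jointly free, and showing that training preserves this
freedom, is the bidirectional diversity technique of Nguyen and Pham \cite{nguyenpham}. They prove a full-support
statement in the mean field limit. Lemma \ref{lem:submersion} and Proposition \ref{prop:diverse} are a local
counterpart at finite width, uniform over logs. Linear independence of features during training was proved at infinite
width, under the maximal update parametrization, in \cite{chen}.

Perturbing a matrix orthogonally to its past queries is a deterministic form of the conditioning argument of
\cite{bolthausen,bayati}. The dimension count in Lemma \ref{lem:transfer} follows Sontag \cite{sontag} and the finite
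witness theorem of \cite{amir}. There the witnesses are chosen independently, whereas here they are neurons coupled by
training. Testing a candidate against the span of a gradient appears in \cite{dager}. Linearizing quadratic equations
to find special elements of a subspace is the method of \cite{foobi,jlv}. The doubling argument in Step 2 of the proof
of Proposition \ref{prop:converse} is that of \cite{blekherman}.

\subsection{Limitations and open questions}

The size of a log counts every per-example gradient, so our results concern runs that are short compared with the
width. They assume plain SGD on a fully-connected network and a known initialization. The algorithms use exact
arithmetic. Theorem \ref{thm:main}(b) shows that the log depends stably on the weights, but its constants are not
explicit, and we do not claim recovery at a given floating-point precision.

The collision in Proposition \ref{prop:converse} uses specially chosen real signals. Typical logs, or logs with labels
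from a finite set, may remain unique at larger sizes. We also leave open efficient inversion for activations such as
$\tanh$ and GELU, and for the ReLU with larger minibatches.

\appendix
\section{Useful tools}

The following lemma is proved by the classical differentiation argument for ridge functions; see \cite{pinkus}.

\begin{lem}\label{lem:ridge}
Let $\sigma$ satisfy Assumption \ref{ass:act}. Let $H_1,\dots,H_n$ be nonzero, pairwise non-proportional linear forms on
a finite-dimensional real vector space. For each $k$, let $\alpha_k\in\R$, and let $\ell_k$ be a linear form that is
either zero or not proportional to $H_k$. If
\[
\sum_{k=1}^n\big(\alpha_k\sigma(H_k)+\sigma'(H_k)\,\ell_k\big)\equiv0,
\]
then all $\alpha_k$ and all $\ell_k$ are zero.
\end{lem}

\begin{proof}
Fix $k$. For each $l\ne k$, choose a vector $v_l$ with $H_l(v_l)=0$ and $H_k(v_l)=1$. The $l$-th summand is affine along
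$v_l$, so the operator $\prod_{l\ne k}\partial_{v_l}^2$ removes every summand except the $k$-th. What remains is
\[
\Big(\alpha_k+2\sum_{l\ne k}\ell_k(v_l)\Big)\sigma^{(2n-2)}(H_k)+\sigma^{(2n-1)}(H_k)\,\ell_k\equiv0.
\]
If $\ell_k\ne0$, differentiate along a vector $v$ with $H_k(v)=0$ and $\ell_k(v)=1$. This gives $\sigma^{(2n-1)}\equiv0$,
which is impossible because $\sigma$ is not a polynomial. So $\ell_k=0$. Then $\alpha_k\sigma^{(2n-2)}\equiv0$, and hence
$\alpha_k=0$.
\end{proof}

\end{document}
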